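# Asymptotically Optimal Average Treatment Effect Estimation with Covariates and Heavy Tails: A Phase Transition at Two Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Online experiments record covariates and often measure heavy-tailed outcomes. We determine the smallest expected sample size with which an adaptive A/B test can return a confidence interval (CI) of width $\epsilon$ and error probability at most $\delta$ for the average treatment effect (ATE). Covariates are arbitrary, and only a bound on the $p$-th moment of each outcome is known, for some $p>1$. For every fixed $\epsilon$, we find the exact constant as $\delta\to0$ and attain it without smoothness assumptions. For small $\epsilon$, the answer undergoes a phase transition. If $p>2$, it is governed by the semiparametric efficiency bound and Neyman's allocation. If $p=2$, the bound acquires a term inversely proportional to the smallest assignment probability. A clipped Neyman allocation is then optimal, and the unclipped one can be worse by an unbounded factor. If $p<2$, covariates have no first-order value, and under a common moment bound the arm with the *smaller* moment should receive more samples. In this last regime we obtain the exact constant at every fixed $\delta\le1/4$, and show that attaining it requires an interval whose location stays random.

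## 1. Introduction

An A/B test assigns each arriving individual to one of two treatments and records a response. The experimenter often needs the size of the ATE as well as its sign. Deep et al. (2024) formalized this task: report an interval of width $\epsilon$ that contains the ATE with probability $1-\delta$, using as few individuals as possible in expectation. For exponential families and bounded outcomes, they related the sample size to a non-convex max-min problem, and showed that its solution approaches Neyman's allocation as $\epsilon\to0$. They left open the use of covariates and more general outcome distributions.

Both matter in practice, since platforms know a good deal about each user and metrics such as revenue have no useful upper limit. Asymptotic theory suggests a clear answer: assign in proportion to the conditional standard deviations, adjust by regression, and pay the semiparametric efficiency bound. We solve the problem with covariates and heavy tails together. For intervals with finite-sample coverage, the suggested answer turns out to be right precisely when more than two moments are controlled.

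Suppose it is known that $\mathbb E|Y(a)|^p\le M_a$ for $a\in\{A,B\}$. We call $s_a=M_a-\mathbb E|Y(a)|^p$ the *slack* of arm $a$. For an assignment probability $w_a(x)$, let $V(w)$ be the efficiency bound and $\pi_a(w)$ the essential infimum of $w_a$. Write $L=\log\frac1{2\delta}$ and $q=p/(p-1)$. We prove that, as $\epsilon\to0$, the optimal expected sample size is asymptotic to the following.

| Known moment | Sample size | Optimal assignment |
|---|---|---|
| $p>2$ | $\inf_w 8V(w)\,L/\epsilon^2$ | Neyman |
| $p=2$ | $\inf_w\big[8V(w)+4\sum_a s_a/\pi_a(w)\big]L/\epsilon^2$ | Neyman, clipped at explicit levels |
| $1<p<2$ | $\big(2s_A^{1/p}+2s_B^{1/p}\big)^{q}L/\epsilon^{q}$ | $w_a\propto s_a^{1/p}$, ignoring covariates |

The first two rows hold when $\delta\to0$ at any rate. The third holds uniformly in $\delta\le1/4$.

The transition arises because a valid interval must allow for large outcomes that have not yet appeared. Only the slack limits how much they can move the mean, and they are hardest to exclude where an arm is sampled least. Ruling them out is cheaper than averaging away the visible noise when $p>2$, comparable when $p=2$, and dominant when $p<2$.

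We also solve the problem for every fixed $\epsilon$ as $\delta\to0$. A duality theorem turns the infinite-dimensional max-min problem into a betting problem, which is jointly concave in the design and the bets once the center of the interval is fixed. This gives an optimal policy that optimizes only once. We do not need the stability, quasi-concavity or small-$\epsilon$ conditions of Deep et al. (2024).

**Organization of the paper.** Section 2 reviews earlier work and Section 3 gives the model. Section 4 treats fixed $\epsilon$. Section 5 states the phase transition, and Section 6 gives an explicit policy that attains it. Section 7 evaluates two examples and Section 8 lists limitations. Proofs are in the appendices.

## 2. Related literature

We draw on three lines of work.

**Adaptive experiment design for ATE.** Hahn (1998) derived the efficiency bound, which is attained by the augmented inverse probability weighted (AIPW) score of Robins et al. (1994). Its minimization over adaptive designs is studied by Hahn et al. (2011), Kato et al. (2020), Cook et al. (2024) and Li & Simchi-Levi (2026). Efficiency there refers to asymptotic variance, and clipping of assignment probabilities serves as a safeguard. In our problem at $p=2$, clipping at a non-vanishing level is part of the optimal solution.

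**Pure exploration in bandits.** Garivier & Kaufmann (2016) obtained exact constants for best arm identification. Degenne & Koolen (2019) allowed several correct answers. Poiani et al. (2026) allowed infinitely many, which already removes the stability condition for compact exponential families without covariates. Our proof of Theorem 4.1 adapts their argument. Covariates have been treated under parametric models (Kato & Ariu, 2021; Russac et al., 2021) and with asymptotic error control (Cho & Kallus, 2026). Agrawal et al. (2020) treat moment classes without covariates. Our duality theorem builds on their one-distribution dual and that of Honda & Takemura (2010).

**Heavy tails and betting.** Some restriction on tails is necessary (Bahadur & Savage, 1956). For a single mean, the order $\epsilon^{-\max(2,q)}\log(1/\delta)$ and lower bounds that use a small distant atom are well known (Catoni, 2012; Bubeck et al., 2013; Devroye et al., 2016). Recent one-sample work studies optimal estimators (van Parys & Zwart, 2026), limits on adaptive intervals (Hammouda et al., 2026), and Gaussian efficiency for unbounded data (Ramdas & Martinez-Taboada, 2026). Betting on doubly robust scores appears in Waudby-Smith et al. (2024), and our randomized interval uses the idea of the randomized Markov inequality (Ramdas & Manole, 2023). To our knowledge, the exact sample size with covariates and heavy tails, the designs for $p\le2$, and the fixed-$\delta$ constant for $p<2$ are new.

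## 3. Model

Individuals $n=1,2,\ldots$ carry i.i.d. triples $(X_n,Y_n(A),Y_n(B))$, with covariates in a standard Borel space $\mathcal X$. We use the signed outcomes $Z(A)=Y(A)$ and $Z(B)=-Y(B)$. An *environment* is a pair $\nu=(\nu_A,\nu_B)$, where $\nu_a$ is the law of $(X,Z(a))$. The two laws share a marginal $\nu_X$. The ATE is $\Delta(\nu)=\mathbb EZ(A)+\mathbb EZ(B)$.

The numbers $p>1$ and $M_A,M_B>0$ are known, and
$$\mathcal P=\{\nu:\ \mathbb E_\nu|Z(a)|^p\le M_a\ \text{ for } a=A,B\}.$$
A policy may randomize, and has three components.

1. **Assignment rule.** Given the past and $X_n$, choose $U_n\in\{A,B\}$ and observe $Z_n=Z_n(U_n)$.
2. **Stopping rule.** Choose an almost surely finite stopping time $\tau$.
3. **Estimation rule.** At time $\tau$, report an interval $I$.

**Definition 3.1.** A policy has *$(\epsilon,\delta)$-coverage* if $I$ has length at most $\epsilon$ and $\mathbb P_\nu(\Delta(\nu)\notin I)\le\delta$ for every $\nu\in\mathcal P$. Let $N^*(\nu,\epsilon,\delta)$ be the infimum of $\mathbb E_\nu[\tau]$ over such policies.

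This infimum allows policies tailored to $\nu$. The policies we construct do not depend on $\nu$.

Coverage is always required on all of $\mathcal P$. Sample sizes are evaluated at a fixed $\nu$ with positive slacks $s_A,s_B$, and we write $\Delta=\Delta(\nu)$. Throughout,
$$q=\tfrac p{p-1},\qquad r=\max(2,q),\qquad b_a=M_a^{1/p},\qquad b=b_A+b_B,\qquad L=\log\tfrac1{2\delta}.$$
We assume $\delta\le1/4$. Since $|\Delta|\le b$, we also assume $\epsilon<2b$. We fix nested partitions $\mathcal G_j$ of $\mathcal X$, with at most $j$ cells each, that together generate its Borel sets.

*Remark 3.2 (a reserve policy).* Lemma 1 of Bubeck et al. (2013) gives the following. If $\mathbb E|Z|^{\bar p}\le u^{\bar p}$ with $\bar p\in(1,2]$, a truncated mean of $n$ samples exceeds $\mathbb EZ$ by more than $4u(x/n)^{1-1/\bar p}$ with probability at most $e^{-x}$. The same holds for deviations below. Taking $\bar p=\min(p,2)$, we obtain $(\epsilon,\delta)$-coverage from any fixed number of at least $(16b/\epsilon)^r\log(4/\delta)$ samples per arm. Our policies fall back on this procedure with the deliberately generous total
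$$\bar N(\delta)=2\big\lceil(16(b+1)/\epsilon)^r\log(4/\delta)\big\rceil .$$

## 4. Lower bound and an asymptotically optimal policy at fixed width

### 4.1. Lower bound

A *design* is a pair of measurable functions $w_A,w_B\ge0$ on $\mathcal X$ with sum one. Under it, one observation $(X,U,Z)$ has law $\nu^w(dx,a,dy)=w_a(x)\nu_a(dx,dy)$. Let
$$D(w,\nu')=KL(\nu^w,\nu'^w)=KL(\nu_X,\nu'_X)+\mathbb E\sum_aw_a(X)\,KL\big(\nu_a(\cdot|X),\nu'_a(\cdot|X)\big).$$
To report an interval centered at $c$, a policy must exclude every environment whose ATE is more than $\epsilon/2$ from $c$. This leads to
$$\ell^*(\nu,\epsilon)=\sup_{c\in\mathbb R,\ w}\ \inf\big\{D(w,\nu'):\nu'\in\mathcal P,\ |\Delta(\nu')-c|>\epsilon/2\big\}.\tag{1}$$

**Theorem 4.1.** *For every $\epsilon$, we have $0<\ell^*(\nu,\epsilon)<\infty$ and*
$$\liminf_{\delta\to0}\frac{N^*(\nu,\epsilon,\delta)}{\log(1/\delta)}\ge\frac1{\ell^*(\nu,\epsilon)}.$$

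With continuous covariates, (1) cannot be evaluated at the empirical distribution, because each covariate value is seen under only one arm. We therefore pass to a dual problem.

**Definition 4.2.** A *bet at $z$* is a pair $f=(f_A,f_B)$ of nonnegative measurable functions such that, for some $\lambda\in\mathbb R$ and $\gamma_A,\gamma_B\ge0$,
$$f_A(x,y)+f_B(x,y')=1-\lambda(y+y'-z)+\gamma_A(|y|^p-M_A)+\gamma_B(|y'|^p-M_B)\quad\text{for all }x,y,y'.$$
It is an *upper* bet if $\lambda\ge0$ and a *lower* bet if $\lambda\le0$.

Equivalently, $f_a=\frac12\pm h(x)-\lambda(y-z/2)+\gamma_a(|y|^p-M_a)$, with the plus sign for $A$. Nonnegativity confines $h$ to a compact interval. For a design bounded away from $0$ and $1$, the *payoff* of the bet is $e=f_U(X,Z)/w_U(X)$. It satisfies
$$\mathbb E_{\nu'}[e]\le1-\lambda(\Delta(\nu')-z)\qquad\text{for all }\nu'\in\mathcal P.\tag{2}$$
Its growth rate under $\nu$ is
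$$G(w,f)=\mathbb E_\nu[\log e]=\mathbb E\sum_aw_a(X)\log\frac{f_a(X,Z(a))}{w_a(X)}.$$

**Theorem 4.3 (duality).** *We have*
$$\ell^*(\nu,\epsilon)=\sup\ \min\{G(w,f^+),G(w,f^-)\},\tag{3}$$
*where the supremum is over centers $c$, designs $w$ bounded away from $0$ and $1$, upper bets $f^+$ at $c+\epsilon/2$, and lower bets $f^-$ at $c-\epsilon/2$.*

The map $(w,f)\mapsto w\log(f/w)$ is jointly concave. Hence (3) is a concave maximization for each $c$, and the only non-convex variable is a scalar.

### 4.2. Asymptotically optimal policy $\mathfrak P_1$

Let $n_0=\lceil\sqrt L\,\rceil$ and $j=\lceil n_0^{1/3}\rceil+1$. Let $\mathcal B_j$ consist of the tuples $(c,w,f^+,f^-)$ in (3) such that:

- $c$ is a multiple of $1/j$, and $w$ and $h^\pm$ are constant on the cells of $\mathcal G_j$;
- $c,\lambda^\pm,\gamma_a^\pm,h^\pm$ are at most $j$ in absolute value;
- $w_a\ge1/j$ and $f_a^\pm\ge1/j$.

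The policy $\mathfrak P_1$ is as follows.

1. **Assignment rule.** Assign a pilot of $n_0$ individuals by fair coin tosses, and let
$$\hat G(w,f)=\frac2{n_0}\sum_{i\le n_0}w_{U_i}(X_i)\log\frac{f_{U_i}(X_i,Z_i)}{w_{U_i}(X_i)}.$$
Choose a tuple that maximizes $\min_\pm\hat G(w,f^\pm)$ over $\mathcal B_j$, to within $1/j$. Randomize all later individuals according to $w$.
2. **Stopping rule.** Let $W_n^\pm$ be the product of the payoffs of $f^\pm$ over the first $n$ individuals after the pilot. Stop when $\min_\pm W_n^\pm\ge2/\delta$. If this has not happened by $n=\bar N(\delta/2)$, run the reserve policy at level $\delta/2$ on new individuals and report its interval.
3. **Estimation rule.** Otherwise, report $[c-\epsilon/2,c+\epsilon/2]$.

Step 1 solves $2j^2+1$ concave programs, each in at most $3j+6$ variables. No further optimization is needed.

**Theorem 4.4 (coverage and asymptotic optimality of $\mathfrak P_1$).** *The policy $\mathfrak P_1$ has $(\epsilon,\delta)$-coverage. For every $\epsilon$,*
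$$\lim_{\delta\to0}\frac{\mathbb E_\nu[\tau]}{\log(1/\delta)}=\lim_{\delta\to0}\frac{N^*(\nu,\epsilon,\delta)}{\log(1/\delta)}=\frac1{\ell^*(\nu,\epsilon)}.$$

## 5. Insights from the lower bound: a phase transition

For $p\ge2$, let $\mu_a(x)$ and $\sigma_a(x)$ be the conditional mean and standard deviation of $Z(a)$ given $X=x$. The efficiency bound of a design is
$$V(w)=\operatorname{Var}\big(\mu_A(X)+\mu_B(X)\big)+\mathbb E\sum_a\frac{\sigma_a^2(X)}{w_a(X)},$$
with $0/0=0$. It is minimized by Neyman's allocation $w^N_a=\sigma_a/(\sigma_A+\sigma_B)$, which we set to $1/2$ where both deviations vanish. Write $V^*=V(w^N)$ and $\pi_a(w)=\operatorname{ess\,inf}w_a(X)$.

Here is an informal account of the transition. A bet with small slope $\lambda$ stays close to $f_a=w_a$. To remain nonnegative at large outcomes, it needs $\gamma_a$ of at least about $\lambda^p(q\pi_a)^{1-p}/p$. Each unit of $\gamma_a$ costs $s_a$ in expectation. The growth rate is therefore about
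$$\frac{\lambda\epsilon}2-\frac{\lambda^2}2V(w)-\frac{\lambda^p}p\sum_as_a\big(q\pi_a(w)\big)^{1-p}.$$
Which loss dominates depends on whether $p$ exceeds two. Accordingly, define
$$C(\nu,w)=\begin{cases}8V(w),&p>2,\\[2pt] 8V(w)+4\sum_as_a/\pi_a(w),&p=2,\\[2pt] 2^q\big(\sum_as_a\,\pi_a(w)^{1-p}\big)^{q-1},&p<2,\end{cases}\qquad C(\nu)=\inf_wC(\nu,w).\tag{4}$$

**Theorem 5.1 (phase transition).** *Let $\epsilon\to0$, and let $\delta\in(0,1/4]$ depend on $\epsilon$ in any way, subject to $\delta\to0$ when $p\ge2$. Then*
$$\lim\frac{\epsilon^r\,N^*(\nu,\epsilon,\delta)}{\log\frac1{2\delta}}=C(\nu).$$
*In particular, $\epsilon^r/\ell^*(\nu,\epsilon)\to C(\nu)$. Moreover, policies with $(\epsilon,\delta)$-coverage that randomize every individual according to a fixed design $w$ satisfy $\liminf\epsilon^r\mathbb E_\nu[\tau]/L\ge C(\nu,w)$.*

We next solve (4). Let $a'$ denote the arm other than $a$. For $p=2$ and $\pi\in(0,1)$, put
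$$H_a(\pi)=\frac{\mathbb E\big(\pi\sigma_{a'}(X)-(1-\pi)\sigma_a(X)\big)_+^2}{\pi(1-\pi)}+\frac{s_a}{2\pi}.$$

**Proposition 5.2 (optimal designs).**

*a) If $p>2$, Neyman's allocation minimizes (4), and $C(\nu)=8V^*$.*

*b) If $p=2$, the function $H_A(\pi_A)+H_B(\pi_B)$ has a unique minimizer $\pi^*$ on $\{\pi_A,\pi_B>0,\ \pi_A+\pi_B\le1\}$. Clipping $w_A^N$ to $[\pi_A^*,1-\pi_B^*]$ minimizes (4), and*
$$C(\nu)=8\big(V^*+H_A(\pi_A^*)+H_B(\pi_B^*)\big).$$
*If $s_a\ge2\mathbb E\sigma_{a'}^2(X)$ for both arms, this design is constant in $x$.*

*c) If $p<2$, let $S=s_A^{1/p}+s_B^{1/p}$. The constant design $w_a=s_a^{1/p}/S$ minimizes (4), and $C(\nu)=(2S)^q$.*

At $p=2$, we have $C(\nu,w^N)=\infty$ whenever Neyman's probabilities are not essentially bounded away from zero. Also, $C(\nu)\ge4(\sqrt{s_A}+\sqrt{s_B})^2$, however well the covariates predict the outcomes. For $p<2$, the covariates disappear from the answer, even when they determine the outcomes exactly.

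For $p<2$, the factor $\log\frac1{2\delta}$ is exact, and it differs from the familiar $\log\frac1\delta$. Deep et al. (2024) call a policy stable if its interval converges to a deterministic one as $\delta\to0$. By analogy, for fixed $\delta$, call a family of policies *stable at $\nu$* if the midpoint $\hat c$ of its interval is such that $(\hat c-\Delta)/\epsilon$ converges in probability to a constant as $\epsilon\to0$.

**Proposition 5.3.** *Let $p<2$.*

*a) For all $\delta$ and all $\epsilon<2S$,*
$$N^*(\nu,\epsilon,\delta)\ge\frac{\log\frac1{2\delta}}{-\log\big(1-(\epsilon/2S)^q\big)}.$$

*b) For fixed $\delta$, every family with $(\epsilon,\delta)$-coverage that is stable at $\nu$ satisfies*
$$\liminf_{\epsilon\to0}\epsilon^q\,\mathbb E_\nu[\tau]\ge C(\nu)\log(1/\delta).$$

At $\delta=0.05$, stability thus costs at least 30% more samples than the optimum.

## 6. A computationally efficient policy $\mathfrak P_2$ for small width

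Fix a tolerance $\eta\in(0,1/8]$ and let $\delta_1=(1-\eta)\delta$.

**1. Assignment rule.** Alternate the arms during a pilot of $n_0=2\lceil\eta\epsilon^{-r}L/2\rceil$ individuals. Let $c$ be the sum of the two sample means of the signed outcomes. Let $\hat s_a$ be $M_a$ minus the sample $p$-th absolute moment of arm $a$.

- If $p<2$, set $\hat\mu_a=0$ and $w_a=\pi_a=\hat s_a^{1/p}/(\hat s_A^{1/p}+\hat s_B^{1/p})$.
- If $p\ge2$, let $j=\lceil\log(2+1/\epsilon)\rceil$ and clip the pilot outcomes to $[-j,j]$. On the cells of $\mathcal G_j$, compute the frequencies, the means $\hat\mu_a$ and the standard deviations $\hat\sigma_a$, using zero for empty cells. Set $\pi_A=\pi_B=\eta$ if $p>2$, and let $\pi$ minimize the plug-in version of $H_A+H_B$ if $p=2$. Let $w_A$ be the estimated Neyman allocation clipped to $[\pi_A,1-\pi_B]$.

Randomize later individuals according to $w$.

**2. Stopping rule.** Let $\hat C$ be the plug-in value of $C(\nu,w)$, with $\pi_a$ in place of $\pi_a(w)$. Set
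$$\lambda=\frac{2r(1-2\eta)\epsilon^{r-1}}{\hat C+\eta},\qquad\gamma_a=\frac{\lambda^p}{p\,\big(q(1-2\eta)\pi_a\big)^{p-1}},\qquad z^\pm=c\pm\frac\epsilon2 .$$
With the AIPW score $\psi=\hat\mu_A(X)+\hat\mu_B(X)+(Z-\hat\mu_U(X))/w_U(X)$, use the payoffs
$$e^\pm=1\mp\lambda(\psi-z^\pm)+\gamma_U\frac{|Z|^p-M_U}{w_U(X)}.\tag{5}$$
Let $W_n^\pm$ be their products after the pilot. Stop at the first $n$ with
$$\min_\pm W_n^\pm\ge\frac1{2\delta_1}\qquad\text{and}\qquad n\lambda\epsilon\ge2\log2.$$
Use the reserve policy at level $\eta\delta$ instead if some $\hat s_a\le0$, if (5) is not nonnegative everywhere, or if there has been no stop by $n=\bar N(\eta\delta)$.

**3. Estimation rule.** On stopping at $n$, draw a Laplace variable with density $\frac{n\lambda}2e^{-n\lambda|x|}$ and clip it to $[-\epsilon/2,\epsilon/2]$. Call the result $\xi$. Report the closed interval of width $\epsilon$ centered at $c+\xi$.

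The noise $\xi$ is what permits the threshold $1/(2\delta_1)$ in place of $1/\delta_1$.

**Theorem 6.1 (coverage and asymptotic optimality of $\mathfrak P_2$).** *The policy $\mathfrak P_2$ has $(\epsilon,\delta)$-coverage. Along every limit allowed in Theorem 5.1,*
$$\limsup\frac{\epsilon^r\,\mathbb E_\nu[\tau]}{\log\frac1{2\delta}}\le(1+8\eta)\,C(\nu)+3\eta .$$

## 7. Numerical examples

The figures below are evaluations of (4), not simulations.

**Two moments.** Let $X$ be uniform on $[0,1]$, with $\mu_a=0$, $\sigma_A(x)=x$ and $\sigma_B(x)=1-x$. Both second moments equal $1/3$, and $V^*=1$. With a common slack $s\le1/2$, the optimal clipping level solves $s=2\pi^3(2-\pi)/(3(1-\pi)^2)$.

| Excess of the bound over the true moment | Clipping level | $C/8$, optimal | $C/8$, balanced | $C/8$, Neyman |
|---|---|---|---|---|
| 0.47% | 0.10 | 1.02 | 1.34 | $\infty$ |
| 9.7% | 0.25 | 1.19 | 1.40 | $\infty$ |
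| 57% | 0.40 | 1.65 | 1.71 | $\infty$ |
| 150% | 0.50 | 2.33 | 2.33 | $\infty$ |

A bound only 10% above the truth already confines the assignment probabilities to $[1/4,3/4]$.

**Fewer than two moments.** Let $p=3/2$ and $M_A=M_B=9$. Let $Y(B)=\pm1$ and $Y(A)=\pm4$ with fair signs, so that $s_A=1$ and $s_B=8$. Neyman's rule gives arm $A$ the share $4/5$ and has constant $2890$. The balanced design has constant $1296$. The optimal design gives arm $A$ the share $1/5$ and has constant $1000$.

## 8. Limitations and future research directions

Coverage holds for every $\epsilon$, $\delta$ and $\nu\in\mathcal P$, but our upper bounds on the sample size are asymptotic and pointwise in $\nu$. Rates of convergence would need further assumptions on the tails and the regression functions. The policy $\mathfrak P_2$ attains the optimal constant only up to its tolerance $\eta$.

For $p\ge2$, we do not determine the constant at fixed $\delta$. The case $p=2$ looks hardest, since Gaussian fluctuations and unseen outliers then matter at the same order. It would also be useful to know the optimal designs under conditional moment bounds, where the slack varies with the covariate.

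## A. Proofs of results in Section 4

### A.1. Proof of Theorem 4.1

Consider the two environments $\alpha\nu_a+(1-\alpha)\,\nu_X\otimes\delta_{\pm b_a}$. For small $\alpha>0$, their ATEs differ by more than $\epsilon$, so one of them is feasible in (1) for every $c$. Hence $\ell^*\le\log(1/\alpha)<\infty$.

**Step 1: finitely many alternatives suffice.** Fix $\eta\in(0,1)$ and $c$. Mixing a feasible $\nu'$ with a small multiple of $\nu$ keeps it feasible and does not increase $D$. We may therefore restrict (1) to those $\nu'$ with $\nu'_a\ge\alpha\nu_a$ for some $\alpha>0$.

For such $\nu'$, the function $l_a=\log(d\nu_a/d\nu'_a)$ is bounded above and has $\int e^{-l_a}d\nu_a\le1$. It is thus square integrable. It follows that $D(w,\nu')=\sum_a\int w_al_a\,d\nu_a$ is affine and weakly continuous in $w$. The designs form a weakly compact convex subset of $L^2(\nu_X)$.

The open sets $\{w:D(w,\nu')<\ell^*+\eta\}$ cover this subset. Choose a finite subcover, given by alternatives $\nu^k$ with log-likelihood ratios $l^k_a$. The minimax theorem for continuous bi-affine functions on compact convex sets gives probability weights $\theta_k$ with $\sup_w\sum_k\theta_kD(w,\nu^k)\le\ell^*+\eta$. Equivalently,
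$$\mathbb E\Big[\max_a\ \mathbb E\Big[\sum_k\theta_k\,l^k_a(X,Z(a))\,\Big|\,X\Big]\Big]\le\ell^*+\eta.\tag{6}$$
There is an open neighborhood $O_c$ of $c$ on which $|\Delta(\nu^k)-c'|>\epsilon/2$ for all $k$ and all $c'\in O_c$.

**Step 2: change of measure.** Take any family of policies with $(\epsilon,\delta)$-coverage, with midpoints $\hat c$. Let $x=(1-\eta)\log(1/\delta)$ and $n=\lfloor x/(\ell^*+2\eta)\rfloor$. Continue assigning arbitrarily after $\tau$, and put $\Lambda_k=\sum_{i\le n}l^k_{U_i}(X_i,Z_i)$.

Center each term of $\sum_k\theta_k\Lambda_k$ at its mean given the past, $X_i$ and $U_i$. The centered sum is a martingale with variance $O(n)$. The conditional means are bounded above by i.i.d. copies of the maximum in (6). So, with $\mathbb P_\nu$-probability tending to one, $\sum_k\theta_k\Lambda_k\le x$, and hence some $\Lambda_k\le x$.

The event $E=\{\tau\le n,\ \hat c\in O_c\}$ has probability at most $\delta$ under each $\nu^k$. Thus $\mathbb P_\nu(E,\Lambda_k\le x)\le e^x\delta=\delta^\eta$, which gives $\mathbb P_\nu(E)\to0$.

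Finitely many sets $O_c$ cover $[\Delta-\epsilon/2,\Delta+\epsilon/2]$, and $\hat c$ lies in this interval with probability at least $1-\delta$. Therefore $\mathbb P_\nu(\tau\le n)\to0$. Letting $\eta\to0$ proves the lower bound. Comparing it with Remark 3.2 gives
$$1/\ell^*\le2(16b/\epsilon)^r,\tag{7}$$
so $\ell^*>0$. $\square$

### A.2. Proof of Theorem 4.3

Since $D$ is nonnegative and affine in $w$, we have $D((1-2\eta)w+\eta,\nu')\ge(1-2\eta)D(w,\nu')$. The supremum in (1) may thus be restricted to designs bounded away from $0$ and $1$. Fix one. By symmetry, it suffices to prove that for each $z$,
$$T:=\inf\{D(w,\nu'):\nu'\in\mathcal P,\ \Delta(\nu')>z\}=\sup\{G(w,f):f\text{ an upper bet at }z\}.$$
The Donsker–Varadhan inequality and (2) give $G(w,f)\le D(w,\nu')+\log\mathbb E_{\nu'}[e]\le D(w,\nu')$. It remains to show that the supremum is at least $T$.

Suppose first that $z\ge b$, so that $T=\infty$. The function $g_a(y)=(|y|^p-M_a)/(pb_a^{p-1})-(y-b_a)$ is nonnegative and vanishes only at $b_a$. For $t>0$, the pair $f_a=\frac12+t\,(g_a+(z-b)/2)$ is an upper bet at $z$. Since $s_a>0$, we have $Z(a)\neq b_a$ with positive probability. Hence $G(w,f)\to\infty$ as $t\to\infty$. From now on, let $z<b$.

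**Step 1: four multipliers.** Let $\mathcal Q$ be the convex cone of pairs $Q=(Q_A,Q_B)$ of finite nonzero measures on $\mathcal X\times\mathbb R$ with a common $\mathcal X$-marginal and finite $p$-th moments. Write $|Q|$ for their common mass. The function
$$D(w,Q)=\sum_a\int w_a\log\frac{d\nu_a}{dQ_a}\,d\nu_a,$$
taken to be $+\infty$ without absolute continuity, is convex and at least $-\log|Q|$. Minimize it subject to
$$|Q|=1,\qquad\sum_a\int(y-z/2)\,dQ_a\ge0,\qquad\int(|y|^p-M_a)\,dQ_a\le0\quad(a=A,B).$$
For small $\alpha$, the pair $Q^0_a=\alpha\nu_a+(1-\alpha)\nu_X\otimes\delta_{b_a}$ has finite $D$ and satisfies the inequalities strictly. Mixing with $Q^0$ shows that the infimum equals $T$.

Multiples of $Q^0$ show that the optimal value, a convex function of the four right-hand sides, is finite near the given point. It therefore has a subgradient there. That is, there are $\lambda,\gamma_A,\gamma_B\ge0$ and $\beta\in\mathbb R$ such that, with $\phi_a(y)=-\lambda(y-z/2)+\gamma_a(|y|^p-M_a)$,
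$$T\le D(w,Q)+\sum_a\int\phi_a\,dQ_a+\beta(|Q|-1)\qquad\text{for all }Q\in\mathcal Q.\tag{8}$$

Apply (8) to $Q_a=\nu_a+t\,\nu_X\otimes\delta_{y_a}$, for which $D\le0$, and let $t\to\infty$. This gives $\phi_A(y_A)+\phi_B(y_B)+\beta\ge0$ for all $y_A,y_B$. Integrating under $Q^0$ gives $\beta\ge0$. Each $\phi_a$ is bounded below, so it is either coercive or identically zero. In both cases it attains its minimum at some $y_a^0$.

Fix $\eta>0$, and put
$$g_a=\phi_a-\phi_a(y_a^0)\ge0,\qquad\kappa=\beta+\eta+\sum_a\phi_a(y^0_a)\ge\eta .$$
Then (8) implies
$$T\le D(w,Q)+\sum_a\int g_a\,dQ_a+\kappa|Q|-\beta.\tag{9}$$

**Step 2: dividing $\kappa$ between the arms.** For $t\in[0,1]$, let
$$R_a(x,t)=w_a(x)\,\mathbb E\big[(g_a(Z(a))+\kappa t)^{-1}\mid X=x\big].$$
This is measurable in $x$. It is continuous and decreasing in $t$, possibly infinite at $t=0$. Define
$$\rho_A(x)=\sup\{t\in(0,1):R_A(x,t)\ge R_B(x,1-t)\},$$
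with $\sup\emptyset=0$. Let $\rho_B=1-\rho_A$ and $d(x)=\max_aR_a(x,\rho_a(x))$. By continuity, $R_a(x,\rho_a(x))=d(x)$ whenever $\rho_a(x)>0$. One of the $\rho_a(x)$ is at least $1/2$, so $d\le2/\kappa$.

Set $F_a(x,y)=g_a(y)+\kappa\rho_a(x)$. It is positive $\nu_a$-almost everywhere, because $d$ is finite. Define
$$Q_a(dx,dy)=\frac{w_a(x)}{F_a(x,y)}\,\nu_a(dx,dy)+\big(d(x)-R_a(x,\rho_a(x))\big)\,\nu_X(dx)\,\delta_{y_a^0}(dy).$$
Both measures have marginal $d(x)\nu_X(dx)$. The second term lives where $F_a=0$, so
$$\sum_a\int g_a\,dQ_a+\kappa|Q|=\sum_a\int F_a\,dQ_a=\sum_a\mathbb E\,w_a(X)=1 .$$
If $g_a$ is coercive, this shows that $Q_a$ has a finite $p$-th moment. If $g_a\equiv0$, the same follows from $w_a/F_a\le2/\kappa$. Thus $Q\in\mathcal Q$.

Since $d\nu_a/dQ_a\le F_a/w_a$, we have $D(w,Q)\le G(w,F)$. Now (9) gives $G(w,F)\ge T+\beta-1$. Because $F_A+F_B=\beta+\eta+\phi_A+\phi_B$, the pair $f=F/(\beta+\eta)$ is an upper bet at $z$. It satisfies
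$$G(w,f)\ge T+\beta-1-\log(\beta+\eta)\ge T-\eta.\qquad\square$$

### A.3. Proof of Theorem 4.4

**Coverage.** Take any environment in $\mathcal P$ and condition on the pilot. If its ATE exceeds $c+\epsilon/2$, then $W^+$ is a nonnegative supermartingale by (2). By Ville's inequality, it reaches $2/\delta$ with probability at most $\delta/2$. If the ATE is below $c-\epsilon/2$, use $W^-$. Otherwise the interval centered at $c$ is correct. The reserve policy adds error at most $\delta/2$.

**Approximation.** Take a tuple in (3) with value above $\ell^*-\eta$. Replace each $f_a^\pm$ by $(1-\eta)f_a^\pm+\eta/2$. These are again bets, they are at least $\eta/2$, and their growth rates fall by at most $-\log(1-\eta)$.

Next, round $c$ to a multiple of $1/j$. Replace $w$ and $h^\pm$ by their $\nu_X$-conditional expectations given $\mathcal G_j$, using any value in their range on null cells. For large $j$, the new tuple lies in $\mathcal B_j$ and has $f^\pm_a\ge\eta/4$. By martingale convergence and dominated convergence, its growth rates converge to the previous ones. Hence
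$$\liminf_{j\to\infty}\ \sup_{\mathcal B_j}\min_\pm G(w,f^\pm)\ge\ell^*.$$

**Estimation.** On $\mathcal B_j$, the variable $2w_U\log(f_U/w_U)$ has mean $G$ under the pilot design. Its absolute value is at most $O(\log j)+2\log(1+|Z|^p)$, so it is sub-exponential with norm $O(\log j)$. For each $c$, it is Lipschitz in the other parameters, in the supremum norm, with constant $O(j^2)(1+|Z|^p)$.

Take a net of mesh $j^{-3}$ for each $c$, with $\exp(O(j\log j))$ points in total. At each point, Bernstein's inequality bounds the probability of a deviation $\eta$ by $2\exp(-\Omega(n_0\eta^2/\log^2j))$. Since $j=O(n_0^{1/3})$, a union bound and the Lipschitz estimate give $\sup_{\mathcal B_j}|\hat G-G|\to0$ in probability. So the chosen tuple has $\min_\pm G\ge\ell^*-\eta$ with probability tending to one.

**Stopping.** On that event, let $n=\lceil\log(2/\delta)/(\ell^*-2\eta)\rceil$. By (7), $n\le\bar N(\delta/2)$ for small $\eta$ and $\delta$. Each $\log W_n^\pm$ has conditional mean at least $\log(2/\delta)+\eta n$ and variance $O(n\log^2j)=o(n^2)$. By Chebyshev's inequality, $\mathbb P_\nu(\tau\le n_0+n)\to1$.

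We always have $\tau\le n_0+2\bar N(\delta/2)=O(\log(1/\delta))$. Therefore $\limsup\mathbb E_\nu[\tau]/\log(1/\delta)\le1/(\ell^*-2\eta)$. Let $\eta\to0$ and use Theorem 4.1. $\square$

## B. Proofs of results in Section 5

In the lower bounds we may assume $\mathbb E_\nu[\tau]<\infty$.

**Lemma B.1.** *Let $\nu^+,\nu^-\in\mathcal P$ satisfy $\Delta(\nu^+)-\Delta(\nu^-)>\epsilon$. Suppose $\nu_a^\pm\ge R_a^\pm\nu_a$, where the functions $\log R_a^\pm$ are bounded. Then every policy with $(\epsilon,\delta)$-coverage satisfies*
$$\mathbb E_\nu\Big[\max_\pm\sum_{i\le\tau}-\log R^\pm_{U_i}(X_i,Z_i)\Big]\ge L .$$

*Proof.* Let $\Pi^\pm=\prod_{i\le\tau}R^\pm_{U_i}(X_i,Z_i)$. Changing measure on each event $\{\tau=n\}$ gives
$$\delta\ge\mathbb E_\nu\big[\Pi^\pm\,\mathbf 1\{\Delta(\nu^\pm)\notin I\}\big].\tag{10}$$
The interval misses at least one of the two values, so $\mathbb E_\nu\min_\pm\Pi^\pm\le2\delta$. Jensen's inequality completes the proof. $\square$

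### B.1. Proof of Proposition 5.2

Part (a) follows from the identity
$$\frac{\sigma_A^2}{w_A}+\frac{\sigma_B^2}{w_B}=(\sigma_A+\sigma_B)^2+\frac{(w_A\sigma_B-w_B\sigma_A)^2}{w_Aw_B}.$$

For (b), the left side is convex in $w_A$. Under the constraints $w_a\ge\pi_a$, it is therefore minimized pointwise by clipping. The identity then shows that $C(\nu)=8\big(V^*+\inf(H_A+H_B)\big)$.

Each $H_a$ tends to infinity at zero and has the strictly increasing derivative
$$H_a'(\pi)=\mathbb E\Big(\frac{\sigma_{a'}^2}{(1-\pi)^2}-\frac{\sigma_a^2}{\pi^2}\Big)_+-\frac{s_a}{2\pi^2}.$$
So the minimizer exists and is unique. For some $\zeta\ge0$, it satisfies
$$H_A'(\pi_A^*)=H_B'(\pi_B^*)=-2\zeta,\qquad\zeta\,(1-\pi_A^*-\pi_B^*)=0.\tag{11}$$
If $s_a\ge2\mathbb E\sigma_{a'}^2$ for both arms, then both derivatives are negative on $(0,1/2)$. In that case (11) forces $\pi_A^*+\pi_B^*=1$, and the design is constant.

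For (c), we have $\pi_A(w)+\pi_B(w)\le1$. Hölder's inequality gives $\sum_as_a\pi_a(w)^{1-p}\ge S^p$, with equality for the stated design. Finally, $p(q-1)=q$. $\square$

### B.2. Proof of Proposition 5.3

For $m\in(0,1)$, let
$$\nu_a^\pm=(1-m)\nu_a+m\,\nu_X\otimes\delta_{\pm(s_a/m)^{1/p}}.$$
These environments lie in $\mathcal P$, and $\Delta(\nu^\pm)=(1-m)\Delta\pm m^{1/q}S$. If $m>(\epsilon/2S)^q$, Lemma B.1 with $R_a^\pm=1-m$ gives $-\log(1-m)\,\mathbb E_\nu[\tau]\ge L$. This proves (a).

For (b), suppose by symmetry that $(\hat c-\Delta)/\epsilon$ has a nonpositive limit. Take $m=((1+\eta)\epsilon/2S)^q$, which is $o(\epsilon)$. Then $\mathbb P_\nu(\Delta(\nu^+)\notin I)\to1$. By (10) and Jensen's inequality,
$$\delta\ge\mathbb E_\nu[(1-m)^\tau]-o(1)\ge(1-m)^{\mathbb E_\nu[\tau]}-o(1).$$
Hence $\liminf m\,\mathbb E_\nu[\tau]\ge\log(1/\delta)$. Let $\eta\to0$. $\square$

### B.3. Proof of Theorem 5.1

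The upper bound on $N^*$ follows from Theorem 6.1 by letting $\eta\to0$. The statement about $\ell^*$ follows from the first statement and Theorem 4.4, by letting $\delta$ tend to zero fast enough. It remains to prove the lower bounds.

When a fixed design $w$ is considered, choose numbers $\pi_a>\pi_a(w)$. The sets $E_a=\{w_a\le\pi_a\}$ have positive probability, and we put $\chi_a=\mathbf 1_{E_a}/\nu_X(E_a)$. At the end we let $\pi_a\downarrow\pi_a(w)$.

**Case $p<2$.** For arbitrary policies, use Proposition 5.3(a).

For a fixed design, let $K=\sum_as_a\pi_a^{1-p}$ and $m_a(x)=t\,s_a\pi_a^{-p}\chi_a(x)$, with $t>0$ small. Given $X=x$, replace $Z(a)$ by $\pm\pi_at^{-1/p}$ with probability $m_a(x)$. This adds at most $s_a$ to the $p$-th moment. The two resulting ATEs differ by $2t^{1/q}K$, so we take $t=((1+\eta)\epsilon/2K)^q$.

Lemma B.1 with $R_a^\pm=1-m_a$ and Wald's identity give
$$L\le(1+o(1))\,\mathbb E_\nu[\tau]\ \mathbb E\sum_aw_am_a\le(1+o(1))\,tK\,\mathbb E_\nu[\tau].$$
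Letting $\eta\to0$ gives $\liminf\epsilon^q\mathbb E_\nu[\tau]/L\ge2^qK^{q-1}$, as required.

**Case $p\ge2$: a general bound.** Take bounded functions $u_0(x)$, $u_a(x,y)$ and $m_a(x)\ge0$, and numbers $y_a\ge0$, such that
$$\mathbb Eu_0=0,\qquad\mathbb E[u_a(X,Z(a))\mid X]=0,\qquad y_a^2\,\mathbb Em_a<s_a .$$
If $p>2$, take $m_a=0$. For small $t>0$, define
$$\nu_a^\pm(dx,dy)=(1\pm tu_0)\,\nu_X(dx)\Big[(1-t^2m_a)(1\pm tu_a)\,\nu_a(dy|x)+t^2m_a\,\delta_{\pm y_a/t}(dy)\Big].$$
The $p$-th moments converge to $\mathbb E|Z(a)|^p+y_a^2\mathbb Em_a<M_a$, so these environments lie in $\mathcal P$. Their ATEs are $\Delta\pm t\Theta+O(t^2)$, where
$$\Theta=\mathbb E[u_0(\mu_A+\mu_B)]+\sum_a\mathbb E[u_aZ(a)]+\sum_ay_a\mathbb Em_a.$$

Suppose $\Theta>0$ and take $t=(1+\eta)\epsilon/(2\Theta)$. Lemma B.1 applies with
$$-\log R_a^\pm=\mp t(u_0+u_a)+t^2\big(\tfrac12u_0^2+\tfrac12u_a^2+m_a\big)+O(t^3).$$
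Whatever the assignment rule, the coefficient of $t^2$ has conditional mean, given the past, at most
$$J=\tfrac12\mathbb Eu_0^2+\mathbb E\max_a\Big(\tfrac12\mathbb E[u_a^2\mid X]+m_a(X)\Big).$$
For a fixed design, the maximum may be replaced by the $w$-weighted average.

The terms $u_0+u_{U_i}$ are bounded martingale differences, so their stopped sum has expected absolute value $O(\sqrt{\mathbb E_\nu[\tau]})$. Therefore
$$L\le(J+O(t))\,t^2\,\mathbb E_\nu[\tau]+O\Big(\sqrt{t^2\,\mathbb E_\nu[\tau]}\Big).$$
Since $L\to\infty$, letting $\eta\to0$ gives
$$\liminf\epsilon^2\,\mathbb E_\nu[\tau]/L\ge4\Theta^2/J.\tag{12}$$
Both $\Theta$ and $J$ are continuous under $L^2$ convergence of the $u$'s and $L^1$ convergence of the $m_a$. By truncating, recentering and slightly shrinking $y_a$, we extend (12) to $u_0,u_a\in L^2$, $m_a\in L^1$ and $y_a^2\mathbb Em_a\le s_a$.

**Case $p\ge2$: choice of perturbation.** In each case, take $u_0=\mu_A+\mu_B-\Delta$.

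*Arbitrary policies, $p>2$.* Take $u_a=(\sigma_A+\sigma_B)(y-\mu_a)/\sigma_a$, and $u_a=0$ where $\sigma_a=0$. Then $\Theta=V^*$ and $J=V^*/2$, so (12) gives $8V^*$. If $V^*=0$, there is nothing to prove.

*Arbitrary policies, $p=2$.* Let $w^*$ be the clipped design of Proposition 5.2(b). Take
$$u_a=\frac{y-\mu_a}{w_a^*},\qquad m_a=\zeta+\frac12\Big(\frac{\sigma_{a'}^2}{(1-\pi_a^*)^2}-\frac{\sigma_a^2}{\pi_a^{*2}}\Big)_+,\qquad y_a=2\pi_a^*.$$
By (11), $\mathbb Em_a=s_a/(4\pi_a^{*2})$. Thus $y_a^2\mathbb Em_a=s_a$, and
$$\Theta=V(w^*)+\sum_a\frac{s_a}{2\pi_a^*}=\frac{C(\nu)}8 .$$
For every $x$, the quantity $\sigma_a^2/(2w_a^{*2})+m_a$ is the same for the two arms. Indeed, where no clipping occurs, the first terms agree and $m_A=m_B=\zeta$. Where arm $a$ is clipped upward, the positive part in $m_a$ makes up the difference exactly.

The maximum in $J$ thus equals the $w^*$-weighted average. By (11), $m_a>0$ only where $w_a^*=\pi_a^*$. Hence
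$$J=\tfrac12V(w^*)+\sum_a\pi_a^*\,\mathbb Em_a=\Theta/2,$$
and (12) gives $C(\nu)$.

*A fixed design $w$.* Let $\tilde w_a=\max(w_a,\pi_a)$ and $u_a=(y-\mu_a)/\tilde w_a$. If $p=2$, also let $m_a=s_a\chi_a/(4\pi_a^2)$ and $y_a=2\pi_a$. Then
$$\Theta=\mathbb Eu_0^2+\mathbb E\sum_a\frac{\sigma_a^2}{\tilde w_a}+\mathbf 1\{p=2\}\sum_a\frac{s_a}{2\pi_a},\qquad J\le\frac\Theta2 .$$
By monotone convergence, $8\Theta\uparrow C(\nu,w)$ as $\pi_a\downarrow\pi_a(w)$. $\square$

## C. Proof of the result in Section 6

**Coverage.** Take any environment in $\mathcal P$, with ATE $\Delta$. Condition on a pilot after which betting takes place. The functions $w_ae^\pm$ are bets at $z^\pm$ with slopes $\pm\lambda$.

Suppose $\Delta\ge c$, the other case being symmetric, and put $x=\Delta-z^+$. By (2), $\mathbb E[e^+]\le1-\lambda x\le\exp(-\lambda x)$. So $W_n^+\exp(n\lambda x)$ is a nonnegative supermartingale starting at one.

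The reported interval contains $c$, so it misses $\Delta$ exactly when $\xi<x$. Given the data and a stop at $n$, we claim that
$$\mathbb P(\xi<x)\le\tfrac12\exp(n\lambda x)\le\delta_1W_n^+\exp(n\lambda x).$$
For $x\le\epsilon/2$, the first inequality holds because the Laplace distribution function is everywhere at most $\frac12\exp(n\lambda x)$. For $x>\epsilon/2$, it holds because $n\lambda\epsilon\ge2\log2$. The second inequality is the stopping condition. Optional stopping now bounds the error probability by $\delta_1$. The reserve policy adds at most $\eta\delta$.

We turn to the sample size at $\nu$. Implied constants may depend on $\nu$, $p$, $M_a$ and $\eta$.

**Step 1: the pilot.** All limits in this step are in probability. The law of large numbers gives $\hat s_a\to s_a$.

We also have $c-\Delta=o(\epsilon)$. For $p\ge2$, this holds because $\operatorname{Var}(c)=O(\epsilon^2/L)$ and $L\to\infty$. For $p<2$, the Marcinkiewicz–Zygmund law states that the mean of $n$ i.i.d. variables with finite $p$-th moment has error $o(n^{-1/q})$. Here $n_0^{-1/q}=O(\epsilon)$, since $L\ge\log2$.

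Now let $p\ge2$. By martingale convergence and dominated convergence, the population cell means of the clipped outcomes converge to $\mu_a$ in $L^2(\nu_X)$. Likewise, the cell variances converge to $\sigma_a^2$ in $L^1(\nu_X)$. On cells of mass at least $j^{-4}$, all sampling errors are at most $j^{O(1)}n_0^{-1/2}$. The remaining cells have total mass at most $j^{-3}$, so they contribute $O(1/j)$ to the squared errors. Thus $\hat\mu_a\to\mu_a$ and $\hat\sigma_a\to\sigma_a$ in $L^2(\nu_X)$, and the plug-in expectations are consistent.

For $p=2$, the plug-in $H_a$ converge locally uniformly and are at least $\hat s_a/(2\pi)$. Uniqueness of the minimizer gives $\pi\to\pi^*$.

In all cases, then, each $\pi_a$ has a positive limit, and $\hat C$ converges to a constant $C_\eta$. Since $w$ minimizes $\sum_a\hat\sigma_a^2/w_a$ pointwise within its clipping range when $p\ge2$, the true value of (4) at $(w,\pi)$ also converges to $C_\eta$. For $p\le2$, we have $C_\eta=C(\nu)$. For $p>2$, clipping at $\eta$ leaves each probability at least $(1-\eta)w_a^N$, so $C_\eta\le C(\nu)/(1-\eta)$.

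Put $C'=(C_\eta+\eta)/(1-2\eta)$, so that $\lambda\sim2r\epsilon^{r-1}/C'$. Later observations are independent of the pilot. It therefore suffices to analyze deterministic sequences of pilot outputs that have these limits.

**Step 2: positivity.** Young's inequality gives $\lambda|y|\le\gamma_a|y|^p+(1-2\eta)\pi_a$. We have $w_a\ge\pi_a$, and the other terms of (5), apart from the constant $1$, are uniformly $O(\lambda\log(1/\epsilon))$. So eventually $e^\pm\ge\eta$ everywhere.

Write $v=e^\pm-1$. It follows that $v-\log(1+v)$ and $\log^2(1+v)$ are both $O(\min(v^2,|v|))$. Since $\mathbb E\psi=\Delta$,
$$\mathbb Ev=\lambda\big(\tfrac\epsilon2+o(\epsilon)\big)-\sum_a\gamma_as_a.\tag{13}$$
Also, with $R=1+|Z|+|\hat\mu_A(X)|+|\hat\mu_B(X)|$, we have $|v|=O\big(\lambda R+\lambda^p(1+|Z|)^p\big)$.

**Step 3: the growth rate.** If $p<2$, then $R=1+|Z|$, and
$$\min(v^2,|v|)=O\big(\min\{(\lambda R)^2,(\lambda R)^p\}\big).$$
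By dominated convergence, the expectation of the right side is $o(\lambda^p)=o(\epsilon^q)$. Therefore
$$\mathbb E\log e^\pm=\mathbb Ev+o(\epsilon^q),\qquad\operatorname{Var}(\log e^\pm)=o(\epsilon^q).$$

If $p\ge2$, the variables $R^2$ are uniformly integrable by Step 1. Fix a small $\alpha>0$. On $\{\lambda R\le\alpha\}$, Taylor's theorem gives
$$v-\log(1+v)=\tfrac12\lambda^2(\psi-z^\pm)^2+O(\alpha\lambda^2R^2).$$
On the complement, both $|v|$ and $\lambda^2(\psi-z^\pm)^2$ are $O\big(\lambda^2R^2/\alpha+\lambda^p(1+|Z|)^p\big)$. By uniform integrability, their expectations over that event are $o(\lambda^2)$. Moreover, $\mathbb E(\psi-z^\pm)^2=V(w)+o(1)$. Letting $\alpha\to0$ gives
$$\mathbb E\log e^\pm=\mathbb Ev-\tfrac12\lambda^2V(w)+o(\epsilon^2),\qquad\operatorname{Var}(\log e^\pm)=O(\epsilon^2).$$

Substitute (13) and the value of $\gamma_a$, noting that $\gamma_a=o(\epsilon^2)$ when $p>2$. With $\bar p=\min(p,2)$, all three cases give
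$$\mathbb E\log e^\pm\ge\frac{\lambda\epsilon}2-\frac1{\bar p}\Big(\frac\lambda2\Big)^{\bar p}\Big(\frac{C'}r\Big)^{\bar p-1}-o(\epsilon^r)=\big(r-(r-1)-o(1)\big)\frac{\epsilon^r}{C'}=(1-o(1))\frac{\epsilon^r}{C'}.$$

**Step 4: stopping.** Let $L_1=\log\frac1{2\delta_1}$, so that $\log 2\le L\le L_1\le(1+2\eta)L$. Fix a small $\alpha>0$, and let $n=\lceil(1+\alpha)C'\epsilon^{-r}L_1\rceil$. Eventually $n\lambda\epsilon\ge2\log2$.

We have $C(\nu)\le(4b)^r$. For $p<2$ this follows from $S\le b$, and for $p\ge2$ from evaluating (4) at the balanced design. Hence eventually $n\le\bar N(\eta\delta)$.

By Step 3, each $\log W_n^\pm$ has mean at least $(1+\alpha-o(1))L_1$. Its variance is $o(L)$ if $p<2$ and $O(L)$ if $p\ge2$. Along the allowed limits, this is $o(L^2)$ in both cases. Chebyshev's inequality gives $\mathbb P_\nu(\tau\le n_0+n)\to1$.

We always have $\tau\le n_0+2\bar N(\eta\delta)=O(\epsilon^{-r}L)$. Taking expectations and letting $\alpha\to0$,
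$$\limsup\frac{\epsilon^r\,\mathbb E_\nu[\tau]}L\le\eta+\frac{1+2\eta}{1-2\eta}\Big(\frac{C(\nu)}{1-\eta}+\eta\Big)\le(1+8\eta)\,C(\nu)+3\eta,$$
where the last step uses $\eta\le1/8$. $\square$
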